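# Newton's Method for Convex Quadratic Inequalities without a Slater Point

Claude

*Autonomous unpublished manuscript*

*Abstract.* Newton's method, with steps of least Euclidean norm, converges for every solvable system of convex quadratic inequalities. We determine its worst-case order of convergence when no Slater point is assumed. Suppose that facial reduction of the system takes $d\ge1$ stages. Disregard the leading stages, other than the last stage, which remove only one dimension, and let $\delta$ stages remain. We prove that convergence is R-linear if $\delta=1$, and that the error after $k$ steps is $O(k^{-1/(2^\delta-2)})$ if $\delta\ge2$. For every pattern of removed dimensions, some system and starting point attain the stated order. In particular, convergence in the plane is always at least R-linear, while the worst order in $n\ge3$ unknowns is exactly $k^{-1/(2^{n-1}-2)}$.

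## 1. Introduction

In [Daniel (1973)], following [Pshenichnyi (1970)] and [Robinson (1972)], quadratic convergence was established for the method which moves from each iterate to the nearest solution of the linearized inequalities. The central hypothesis is that the linearized inequalities can be satisfied strictly. It serves both to keep the linearized systems solvable and to bound the steps. Later treatments, such as [Burke and Ferris (1995)] and [Li and Ng (2007)], use other regularity conditions for the same purposes. For a solvable *convex* system, however, the linearized systems are always solvable, and the method converges with no such hypothesis. We ask how fast it then converges.

We shall answer this for the system

$$f_i(x)\le0,\qquad i=1,\dots,M,\quad x\in\mathbb R^n, \tag{1.1}$$

where each $f_i$ is a convex polynomial of degree at most two and the solution set $S$ is nonempty. Affine equations may be eliminated beforehand, since every iterate after the first satisfies them. The norm is Euclidean throughout.

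The available tool for such questions is the error bound of [Wang and Pang (1994)]; see also [Sturm (2000)]. Locally, it bounds the distance to $S$ by a multiple of the residual raised to the power $2^{-d}$, where $d$ is a degree of singularity. Bounds of this kind yield rates for projection methods [Borwein, Li, and Yao (2014)], such as $O(k^{-1/(2^{d+1}-2)})$ for alternating projections on semidefinite problems [Drusvyatskiy, Li, and Wolkowicz (2017)]. For Newton's method the same reasoning gives linear convergence when $d=1$ and the estimate $O(k^{-1/(2^d-2)})$ when $d\ge2$. We regard this much as essentially known, but we know of no sharper estimate and no matching example.

It turns out that $d$ does not determine the rate. The standard example for the exponent $2^{-d}$ is

$$z_1^2\le0,\quad z_2^2\le z_1,\quad\dots,\quad z_d^2\le z_{d-1}. \tag{1.2}$$

We shall see that Newton's method solves this system R-linearly from every starting point. Now let $d\ge2$, introduce one more unknown $w$, and replace the first inequality by $z_1^2+w^2\le0$. The exponent in the error bound is unchanged, yet there are now Newton sequences whose error is of exact order $k^{-1/(2^d-2)}$.

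The closest precedents concern singular equations. There Newton's method converges linearly from suitable regions under second-order conditions [Reddien (1978)], while at irregular singularities it can follow an erratic iteration in fewer variables [Griewank and Osborne (1983)]. Our slow sequences also arise from an iteration in fewer variables.

Section 2 describes the algorithm and defines the type of a system. Section 3 shows that leading reductions by one dimension do not affect the order, Section 4 constructs slow sequences, and Section 5 gives the main theorem.

## 2. The Algorithm and the Type of a System

Given $x_k$, let $x_{k+1}$ be the point nearest to $x_k$ in the set $S_k$ of solutions of

$$\ell_i^k(x):=f_i(x_k)+f_i'(x_k)(x-x_k)\le0,\qquad i=1,\dots,M. \tag{2.1}$$

We call this *step $k$*. The matrices $A_i=\frac12f_i''$ are positive semidefinite, and

$$f_i(x)=\ell_i^k(x)+(x-x_k)^TA_i(x-x_k). \tag{2.2}$$

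Put

$$\sigma_k=\|x_{k+1}-x_k\|,\qquad D_k=\operatorname{dist}(x_k,S),\qquad \rho(x)=\max_i f_i(x)^+.$$

We recall the standard proof of convergence; compare [Robinson (1976)] and [Bauschke and Borwein (1996)]. Since $S\subset S_k$, the step exists, and $\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\sigma_k^2$ for every $z\in S$. Together with Eq. (2.2) this gives

$$D_{k+1}^2\le D_k^2-\sigma_k^2,\qquad \rho(x_{k+1})\le C\sigma_k^2. \tag{2.3}$$

The sequence is therefore bounded, and its cluster points lie in $S$. Its distance from each point of $S$ is nonincreasing, so it converges to some $x^*\in S$, and

$$D_k\le\|x_k-x^*\|\le2D_k. \tag{2.4}$$

The letters $C$ and $c$ denote positive constants, independent of $k$, whose values may change. Estimates along the sequence are asserted for all sufficiently large $k$.

We call inequality $i$ *binding* at step $k$ if $\ell_i^k(x_{k+1})=0$. In that case $f_i(x_{k+1})\ge0$ by Eq. (2.2). By convexity, deleting the other inequalities from Eq. (2.1) does not change $x_{k+1}$.

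Take $x^*$ as the origin and let $I=\{i:f_i(0)=0\}$. For large $k$ only members of $I$ can be binding. For $i\in I$ write $f_i(x)=b_i^Tx+x^TA_ix$. The following construction is a local form of the reductions in [Borwein and Wolkowicz (1981)] and [Wang and Pang (1994)]. Put $J_0=\emptyset$ and

$$\begin{aligned}K_0&=\{x:b_i^Tx\le0\text{ for }i\in I\},\\ J_j&=\{i\in I:b_i\perp K_{j-1}\},\\ K_j&=\{x\in K_0:A_ix=0\text{ for }i\in J_j\},\qquad j\ge1.\end{aligned} \tag{2.5}$$

The sets $J_j$ increase, the cones $K_j$ decrease, and $S\subset K_j$ by induction. If $U_j$ is the span of $K_j$, then $K_j=K_0\cap U_j$, so every strict decrease lowers the dimension. We fix $h_j$ in the relative interior of $K_{j-1}$; then

$$b_i^Th_j<0\qquad\text{for }i\in I\setminus J_j. \tag{2.6}$$

The *degree* $d$ is the least $j$ with $K_{j+1}=K_j$. It is zero if there is a Slater point. For $d\ge1$ the *type* is the list $(r_1,\dots,r_d)$ of positive integers defined by

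$$\dim K_j=n-r_1-\dots-r_j,\qquad1\le j\le d.$$

Let $e$ be the largest integer with $0\le e\le d-1$ and $r_1=\dots=r_e=1$, and put

$$\delta=d-e,\qquad p=2^\delta. \tag{2.7}$$

Thus Eq. (1.2) has type $(1,\dots,1)$ and $\delta=1$. Its modification by $w^2$ has type $(2,1,\dots,1)$ and $\delta=d$.

*Remark.* The type does not depend on the solution used as origin. Suppose that $J_j$ is the same at $0$ and at $z\in S$. Since $z\in K_{j+1}$, every $f_i$ with $i\in J_{j+1}$ vanishes at $z$ and has gradient $b_i$ there. Take any vector in the $j$th cone formed at $z$. By Eq. (2.6), adding a large multiple of $h_{j+1}$ puts it in $K_j$, so it lies in $U_j$. By symmetry the two spans agree, and hence so do the two sets $J_{j+1}$.

We need the error bound of Wang and Pang in a form which starts at an intermediate stage, so we derive it. We use the theorem of [Hoffman (1952)]: the distance to the solution set of a fixed consistent linear system is at most a constant times the largest violation.

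For $x$ near $0$ put $\eta_j=\rho(x)+\operatorname{dist}(x,K_j)$. Since $b_i^Tx\le f_i(x)\le\rho(x)$, Hoffman's theorem gives

$$\eta_0\le C\rho(x),\qquad \eta_j\le C[\rho(x)+\operatorname{dist}(x,U_j)].$$

For $i\in J_{j+1}$ we have $x^TA_ix=f_i(x)-b_i^Tx\le C\eta_j$. Hence $\|A_ix\|\le C\eta_j^{1/2}$, and Hoffman's theorem gives $\eta_{j+1}\le C\eta_j^{1/2}$.

Finally, the $f_i$ with $i\in J_{d+1}$ vanish on $U_d$. Let $\bar x$ be the projection of $x$ on $U_d$. By Eq. (2.6), the point $\bar x+C\eta_dh_{d+1}$ lies in $S$ for a suitable $C$. We have proved

(2.8) **Proposition.** For $x$ near $x^*$ and $0\le j\le d$,

$$\operatorname{dist}(x,S)^{2^{d-j}}\le C[\rho(x)+\operatorname{dist}(x,U_j)].$$

For $j=0$ the last term may be omitted.

In particular, Eq. (2.3) gives

$$D_{k+1}^{2^d}\le C\sigma_k^2. \tag{2.9}$$

Our next task is to replace $2^d$ by $p$ for sufficiently many steps.

## 3. Reductions by One Dimension

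In this section we assume that $e\ge1$ and that no iterate lies in $S$. Then $U_0=\mathbb R^n$, and there are orthonormal linear forms $y_1,\dots,y_e$ such that $U_j=\{y_1=\dots=y_j=0\}$ for $j\le e$. For $0\le j\le e$ put

$$m_j(x)=\operatorname{dist}(x,U_j),\qquad \kappa_j(k)=m_j(x_k)+\sigma_{k-1}^2.$$

These quantities are nondecreasing in $j$, and $m_j(x_k)\le D_k$.

We call $L_j=J_j\setminus J_{j-1}$ the $j$th *level*; it is nonempty for $1\le j\le e+1$. If $i\in J_j$ and $j\le e$, then $f_i$ depends only on $y_1,\dots,y_j$. If $i\in L_{j+1}$ and $1\le j\le e$, then

$$b_i^Tx=-\beta_iy_j(x)+(\text{a linear form in }y_1,\dots,y_{j-1}). \tag{3.1}$$

Eq. (2.6) says that $\beta_iy_j(h_j)>0$. We choose the sign of $y_j$ so that $y_j(h_j)>0$, and then every $\beta_i$ is positive.

A level $j\le e$ is *engaged* at step $k$ if some binding $i\in L_j$ has $(\partial f_i/\partial y_j)(x_k)>0$. Level $e+1$ is engaged if some $i\in L_{e+1}$ is binding. The *depth* of the step is the largest $j\in\{0,\dots,e+1\}$ such that levels $1,\dots,j$ are all engaged. A step of depth $e+1$ is called *full*, and any other step *shallow*.

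A level which is not engaged limits the length of the step.

(3.2) **Proposition.** If step $k$ has depth $j\le e$, then $\sigma_k\le C\kappa_j(k)$.

*Proof.* Let $\bar x$ be the projection of $x_k$ on $U_j$, and put $z=\bar x+C_1\kappa_j(k)h_{j+1}\in U_j$. It suffices to show that $\ell_i^k(z)\le0$ for every binding $i$ when the constant $C_1$ is large. Recall that $\ell_i^k(0)\le0$.

If $i\in J_j$, then $\ell_i^k(z)=\ell_i^k(0)\le0$. If $i\notin J_{j+1}$, then Eqs. (2.3) and (2.6) give $\ell_i^k(z)\le(C-cC_1)\kappa_j(k)\le0$.

A binding $i\in L_{j+1}$ can occur only if $j<e$. In that case

$$\ell_i^k(z)=\ell_i^k(0)+y_{j+1}(z)\,\frac{\partial f_i}{\partial y_{j+1}}(x_k),$$

and the derivative is nonpositive because level $j+1$ is not engaged. Any $i'\in L_{j+2}$ satisfies $b_{i'}^Tx_k\le\rho(x_k)\le C\sigma_{k-1}^2$, so Eq. (3.1) gives $y_{j+1}(x_k)\ge-C\kappa_j(k)$. Thus $y_{j+1}(z)\ge0$ for large $C_1$. Q.E.D.

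Engaged levels, on the other hand, force a decrease at the *following* step. In the next two propositions and their proofs we write $x=x_k$, $x'=x_{k+1}$, and $s=x_{k+2}-x_{k+1}$.

(3.3) **Proposition.** If $1\le j\le e$ and step $k$ has depth at least $j$, then

$$y_j(x')>0,\qquad m_{j-1}(x')\le Cy_j(x')^2, \tag{3.4}$$

$$y_j(s)\le-cy_j(x'),\qquad m_{j-1}(s)\le Cy_j(x')\,|y_j(s)|. \tag{3.5}$$

*Proof.* We first record a consequence of these assertions. Let $i\in L_{j+1}$, and let $\phi$ be a fixed polynomial of degree at most two in $y_1,\dots,y_j$, with $\phi(0)=0$ and $\phi'(0)=-b_i^T$. Then Eqs. (3.1), (3.4), and (3.5) imply, as $k\to\infty$,

$$\begin{aligned}\phi(x')&=(\beta_i+o(1))\,y_j(x')>0,\\ \phi'(x')s&=(\beta_i+o(1))\,y_j(s)\le-c\,\phi(x').\end{aligned} \tag{3.6}$$

We now use induction on $j$. For $j=1$ the engaging function is a positive multiple of $y_1^2$, and $y_1(x)>0$. Since it is binding, $y_1(x')=\frac12y_1(x)$. Its linearization at $x'$ gives $y_1(s)\le-\frac12y_1(x')$.

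Let $j\ge2$, and let $i$ engage level $j$. Completing the square, we write

$$f_i=\alpha v^2-\phi.$$

Here $\alpha>0$, the form $v$ is $y_j$ plus a linear form in $y_1,\dots,y_{j-1}$, and $\phi$ is a concave polynomial in $y_1,\dots,y_{j-1}$. By induction, Eq. (3.6) applies to $\phi$ with $j-1$ in place of $j$. Since $i$ engages the level, we have $v(x)>0$ and

$$\alpha[2v(x)v(x')-v(x)^2]=\phi(x)+\phi'(x)(x'-x)\ge\phi(x')>0.$$

Hence $v(x')>0$ and $\alpha v(x')^2\ge\phi(x')\ge c\,m_{j-1}(x')$. It follows that $y_j(x')=(1+o(1))v(x')$, and Eq. (3.4) holds.

The inequality $\ell_i^{k+1}(x_{k+2})\le0$, together with $f_i(x')\ge0$, gives

$$-2\alpha v(x')v(s)\ge f_i(x')+|\phi'(x')s|\ge c\,[f_i(x')+\phi(x')]=c\,\alpha v(x')^2.$$

Thus $v(s)\le-cv(x')$, and also

$$m_{j-1}(s)\le C|\phi'(x')s|\le Cv(x')|v(s)|.$$

Therefore $y_j(s)=(1+o(1))v(s)$, and Eq. (3.5) holds. Q.E.D.

We can now improve Eq. (2.9) after each full step.

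(3.7) **Proposition.** If step $k$ is full, then $D_{k+2}^p\le C\sigma_{k+1}^2$. If in addition step $k+1$ is shallow, then $D_{k+2}^p\le C\sigma_k^4$.

*Proof.* Let $i\in L_{e+1}$ be binding at step $k$, let $\phi$ be the linear form $-b_i^T$, and put $a=(x'^TA_ix')^{1/2}$. Then $a^2=f_i(x')+\phi(x')$, and Eq. (3.6) holds with $j=e$. From $f_i(x')\ge0$ and $\ell_i^{k+1}(x_{k+2})\le0$ we obtain

$$ca^2\le f_i(x')+|\phi(s)|\le-2x'^TA_is\le Ca\sigma_{k+1}.$$

Hence $a\le C\sigma_{k+1}$, and both $\phi(x')$ and $|\phi(s)|$ are at most $C\sigma_{k+1}^2$. By Eqs. (3.4)–(3.6),

$$m_e(x_{k+1})+m_e(x_{k+2})\le C\sigma_{k+1}^2.$$

The first assertion follows from Eq. (2.3) and Proposition (2.8) with $j=e$.

If step $k+1$ is shallow, Proposition (3.2) gives

$$\sigma_{k+1}\le C\kappa_e(k+1)\le C(\sigma_{k+1}^2+\sigma_k^2).$$

Thus $\sigma_{k+1}\le C\sigma_k^2$, which gives the second assertion. Q.E.D.

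It remains to limit the time spent in shallow steps.

(3.8) **Proposition.** If $k_1$ is large and steps $k_1,\dots,k_2$ are all shallow, then $k_2-k_1+1\le C\log(1/D_{k_2})$.

*Proof.* Put $D=D_{k_1}$, and suppose first that $D_{k_2}\ge D^2$. By Eqs. (2.3) and (2.9),

$$cD^{2^{d+1}}\le\sigma_{k-1}^2\le\kappa_j(k)\le2D\qquad(k_1<k\le k_2,\ 0\le j\le e). \tag{3.9}$$

Divide the steps $k_1+1,\dots,k_2-1$ into maximal *blocks* of consecutive steps of equal depth.

Consider a block $l,\dots,l'$ of depth $j$. Proposition (3.2) gives $m_j(x_{l+1})\le C\kappa_j(l)$. If $j\ge1$, Proposition (3.3) shows that for $l<k\le l'+1$ the numbers $y_j(x_k)$ are positive, decrease geometrically, and satisfy $m_j(x_k)\le2y_j(x_k)$. Hence

$$m_j(x_k)\le C\gamma^{k-l}\kappa_j(l)\qquad(l\le k\le l'+1)$$

for a fixed $\gamma\in(\frac12,1)$; for $j=0$ this is trivial. Within the block, Proposition (3.2) also gives $\sigma_k\le Cm_j(x_k)+\frac14\sigma_{k-1}$. Starting from $\sigma_l\le C\kappa_j(l)$, we conclude that

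$$\sigma_k\le C\gamma^{k-l}\kappa_j(l)\qquad(l\le k\le l'). \tag{3.10}$$

By Eq. (3.9), the block has at most $C\log(1/D)$ steps. Summing Eq. (3.10) also gives

$$\kappa_{j'}(l'+1)\le C\kappa_{j'}(l)\qquad(j\le j'\le e). \tag{3.11}$$

Suppose that the next block has depth less than $j$, and put $Y=y_j(x_{l'+1})$. Propositions (3.2) and (3.3) give $cY\le\sigma_{l'+1}\le C(Y^2+\sigma_{l'}^2)$. Thus $Y\le C\sigma_{l'}^2$, and so

$$\kappa_j(l'+1)\le C\kappa_j(l)^2. \tag{3.12}$$

We claim that a succession of blocks of depth at most $j$ contains at most $B_j$ blocks, where $B_j$ is independent of $k_1$ and $k_2$. We may take $B_0=1$. Suppose the claim holds for $j-1$. Two successive blocks of depth $j$ are then separated by at least one and at most $B_{j-1}$ blocks of smaller depth. By Eqs. (3.11) and (3.12), the values $\kappa$ and $\kappa'$ of $\kappa_j$ at their beginnings satisfy

$$\kappa'\le C\kappa^2\le\kappa^{3/2}.$$

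By Eq. (3.9) this can happen only a bounded number of times, which proves the claim. There are thus at most $B_e$ blocks, and $k_2-k_1+1\le C\log(1/D)$.

In general, group the indices $k_1,\dots,k_2$ according to the integer $q$ for which $2^q\le\log(1/D_k)<2^{q+1}$. The case just treated shows that each group has at most $C2^q$ members. Summation over $q$ completes the proof. Q.E.D.

## 4. Slowly Convergent Sequences

In this section $y_j$ and $u_j$ denote unknowns, a prime on an unknown denotes its value after one step, and $\Delta$ denotes its increment. We identify Newton steps by verifying the Kuhn–Tucker conditions for minimizing $\frac12\|\Delta x\|^2$ subject to the linearized inequalities.

Consider first the chain

$$y_j^2\le y_{j-1}\quad(1\le j\le e),\qquad y_0=0, \tag{4.1}$$

at a point where

$$y_j>0,\qquad y_j^2>y_{j-1}\qquad(1\le j\le e). \tag{4.2}$$

Making every linearization an equality gives $y_j'=(y_j^2+y_{j-1}')/(2y_j)$. By induction,

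$$y_1'=\tfrac12y_1,\qquad 0<y_j'\le(1-2^{-j})y_j. \tag{4.3}$$

Since $y_j'^2-y_{j-1}'=(\Delta y_j)^2$, Eq. (4.2) persists. The multipliers satisfy $2y_j\pi_j=\pi_{j+1}-\Delta y_j$. Here $\pi_{e+1}$ is the sum of the multipliers of any further inequalities having right side $y_e$. Thus $\pi_1,\dots,\pi_e$ are positive whenever $\pi_{e+1}\ge0$. In particular, for a chain of any length standing alone, Eq. (4.3) describes the Newton step.

Now fix $e\ge0$ and $\delta\ge2$, and let $p=2^\delta$. We add unknowns $u_1,\dots,u_\delta$ and a vector $w$. Let $F_i(u_1,w)$ be finitely many forms, each either linear or positive definite quadratic, with at least one quadratic. We adjoin to Eq. (4.1) the inequalities

$$F_i(u_1,w)\le y_e\quad(F_i\text{ quadratic}),\qquad F_i(u_1,w)\le0\quad(F_i\text{ linear}), \tag{4.4}$$

$$u_{j+1}^2\le u_j\qquad(1\le j<\delta). \tag{4.5}$$

The origin is the only solution. We shall show that $W=w/u_1$ nearly follows Newton's method for the *inconsistent* system

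$$F_i(1,W)\le0\qquad\text{for all }i. \tag{4.6}$$

Let $N(W)$ denote the result of a Newton step for Eq. (4.6). We call a compact set $E$ *regular* if the following hold at each $W\in E$. The step exists, the gradients $\nabla_wF_i(1,W)$ of the binding inequalities are linearly independent, and, with sums over the binding inequalities,

$$W-N(W)=\sum\nu_i\nabla_wF_i(1,W),\quad\nu_i>0,\qquad \Lambda(W):=\sum\nu_i\frac{\partial F_i}{\partial u_1}(1,W)>0.$$

The binding set is then locally constant, so these conditions hold uniformly on $E$.

Put $t=u_\delta$ and $\varepsilon=t^{p-2}$. For a regular $E$ and a small $t_*>0$, let $T$ be the set of points satisfying Eq. (4.2), $W\in E$, and

$$0<t<t_*,\qquad u_j>0,\quad \Big|\frac{u_{j+1}^2}{u_j}-1\Big|<\varepsilon^{3/2}\quad(1\le j<\delta),\qquad y_e<u_1^3. \tag{4.7}$$

Below, $o(1)$ refers to $t\to0$ and is uniform on $T$. Note that $u_1^2=(1+o(1))t^p$.

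At a point of $T$ we seek a step for which the binding inequalities are Eqs. (4.1) and (4.5), together with those members of Eq. (4.4) which bind for Eq. (4.6). The $y_j'$ have already been found. The linearized equalities from Eq. (4.5) define a line $\Delta u=a+\tau v$, where $\tau=\Delta t$, $a_\delta=0$, $v_\delta=1$, and

$$v_j=2u_{j+1}v_{j+1},\qquad a_j=2u_{j+1}a_{j+1}+u_{j+1}^2-u_j.$$

By Eq. (4.7),

$$v_j=(2^{\delta-j}+o(1))\,u_j/t,\qquad a_j=O(\varepsilon^{3/2}u_j). \tag{4.8}$$

Write the multiplier of a chosen $F_i$ as $\tilde\nu_i$ if $F_i$ is quadratic, and as $u_1\tilde\nu_i$ if it is linear. Define $\tilde\Lambda$ from $\tilde\nu$ as $\Lambda$ was defined from $\nu$. Stationarity in $w$ reads

$$\Delta w/u_1=-\sum\tilde\nu_i\nabla_wF_i(1,W).$$

The gradients of Eq. (4.5) span $v^\perp$. Stationarity in $u$ can therefore be achieved exactly when $v^T\Delta u=-u_1v_1\tilde\Lambda$. By Eq. (4.8), this means

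$$\tau=-\varepsilon t\,[(p/2+o(1))\tilde\Lambda+o(1)], \tag{4.9}$$

where the terms $o(1)$ do not depend on $\tilde\nu$.

After division by $u_1^2$ or $u_1$, the linearization of a member of Eq. (4.4) is

$$F_i(1,W)+\nabla_wF_i(1,W)^T\frac{\Delta w}{u_1}+\frac{\partial F_i}{\partial u_1}(1,W)\frac{\Delta u_1}{u_1}-\frac{y_e'}{u_1^2}\le0,$$

the last term being absent if $F_i$ is linear. Imposing equality for the chosen indices gives a square linear system for $\tilde\nu$. By Eqs. (4.7)–(4.9), its matrix and right side differ by $o(1)$ from those of the nonsingular Gram system determining $\nu$. Hence $\tilde\nu=\nu+o(1)>0$, and the remaining linearizations of Eq. (4.4) hold strictly.

Eqs. (4.8) and (4.9) now give $-C\varepsilon\le\Delta u_j/u_j\le-c\varepsilon$. The multipliers of Eq. (4.5) satisfy

$$2u_j\lambda_{j-1}=\lambda_j-\Delta u_j\quad(2\le j\le\delta),\qquad\lambda_\delta=0,$$

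and so are positive. Those of Eq. (4.1) are positive as explained above. We have therefore found the Newton step.

Finally, $u_{j+1}'^2-u_j'=(\Delta u_{j+1})^2=O(\varepsilon^2u_j)$. Eq. (4.3) gives $y_e'<u_1'^3$, because $u_1'/u_1=1+o(1)$. We have proved

(4.10) **Proposition.** Let $E$ be regular and $t_*$ sufficiently small. The Newton step for Eqs. (4.1), (4.4), and (4.5) is continuous on $T$, preserves Eqs. (4.2) and (4.7), and satisfies

$$W'=N(W)+o(1),\qquad t'=t-\big(\tfrac12p\Lambda(W)+o(1)\big)t^{p-1}.$$

Consequently, a Newton sequence which remains in $T$ has $t_k\to0$, $\|x_k\|\sim t_k$, and

$$t_{k+1}^{2-p}-t_k^{2-p}=\tfrac12p(p-2)\Lambda(W_k)+o(1). \tag{4.11}$$

Its error is thus of exact order $k^{-1/(p-2)}$. We give two ways to keep $W_k$ in $E$.

(4.12) **Proposition.** Let $w$ be a scalar, and take the single form $F=u_1^2+w^2$. Then some Newton sequence satisfies $\|x_k\|\ge ck^{-1/(p-2)}$.

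*Proof.* Here $N(W)=(W^2-1)/(2W)$, $\nu=(1+W^2)/(4W^2)$, and $\Lambda=2\nu$. Thus $E=\{\frac12\le|W|\le\frac23\}$ is regular. The map $N$ is odd, with $N(\frac12)=-\frac34$ and $N(\frac23)=-\frac5{12}$. Choose $t_*$ so small that $|W'-N(W)|<\frac1{12}$ on $T$.

Fix initial values of $y$ and $u$ satisfying Eqs. (4.2) and (4.7), and let $W_0$ range over $P_0=[\frac12,\frac23]$. Suppose that $P_k\subset P_0$ is a compact interval on which $x_0,\dots,x_k$ lie in $T$, and which $(-1)^kW_k$ maps onto $P_0$. Then $(-1)^{k+1}W_{k+1}$ is continuous on $P_k$ and takes values below $\frac12$ and above $\frac23$. It therefore maps some compact subinterval $P_{k+1}$ onto $P_0$. A point common to all the $P_k$ gives a sequence which remains in $T$. Q.E.D.

That construction uses a repelling cycle of $N$, and so requires a specially chosen starting point. With one more unknown the cycle can be made attracting.

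(4.13) **Proposition.** Let $w=(\xi,\zeta)$, and take the linear forms $\pm\zeta-u_1$ and the quadratic forms

$$F_\pm=(2\zeta\mp u_1)^2+(\xi-\zeta)^2\pm u_1(\xi-\zeta)+7u_1^2.$$

Then, for every starting point in a nonempty open set,

$$\|x_k\|\sim[10p(p-2)k]^{-1/(p-2)}.$$

*Proof.* The forms $F_\pm$ are positive definite. The system is invariant under $w\mapsto-w$, so $N$ is odd. At $u_1=1$ and $\bar W=(1,1)$ we have

$$F_+=8,\quad\nabla_wF_+=(1,3),\quad\partial F_+/\partial u_1=12,\qquad F_-=16,\quad\nabla_wF_-=(-1,13).$$

The increment $(-2,-2)$ makes the linearizations of $F_+$ and $-\zeta-1$ vanish. It gives those of $F_-$ and $\zeta-1$ the values $-8$ and $-2$. Moreover,

$$(2,2)=2(1,3)+4(0,-1).$$

Hence $N(\bar W)=-\bar W$, the multipliers are $2$ and $4$, and $\Lambda(\bar W)=2\cdot12-4=20$. Small closed neighborhoods of $\pm\bar W$ are therefore regular.

Near $\bar W$ the map $N$ is determined by $\zeta'=-1$ and the vanishing of the linearization of $F_+$. The Hessian of $F_+$ in $w$ sends $(-2,-2)$ to $(0,-16)$. Differentiating at $\bar W$ thus gives $d\zeta'=0$ and $d\xi'=16\,d\zeta$. In the auxiliary norm $|\xi|+64|\zeta|$ this derivative has norm $\frac14$. On a small closed ball $B$ about $\bar W$ in that norm, $-N$ therefore at least halves the distance to $\bar W$.

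Take $E=B\cup(-B)$. By Proposition (4.10), the set $T$ is invariant for small $t_*$, and the distance from $W_k$ to $\{\pm\bar W\}$ tends to zero. Since $T$ has nonempty interior, Eq. (4.11) completes the proof. Q.E.D.

## 5. The Main Result

We now combine the estimates of Section 3 with these examples.

(5.1) **Theorem.** Let Eq. (1.1) be a solvable system of convex quadratic inequalities, and let $d$ and $\delta$ be as in Section 2. From any $x_0$, Newton's method in the Euclidean norm converges to a solution $x^*$. The following estimates hold, with constants depending on the system and on $x_0$.

(i) If $d=0$, then $\|x_{k+1}-x^*\|\le C\|x_k-x^*\|^2$.

(ii) If $\delta=1$, then $\|x_k-x^*\|\le Cq^k$ for some $q<1$.

(iii) If $\delta\ge2$, then $\|x_k-x^*\|\le Ck^{-1/(2^\delta-2)}$.

Conversely, let $r_1,\dots,r_d$ be positive integers with sum at most $n$. There are a system of $d$ inequalities of this type in $\mathbb R^n$ and a starting point for which the error is at least $c2^{-k}$ if $\delta=1$, and at least $ck^{-1/(2^\delta-2)}$ if $\delta\ge2$. For each pair $d\ge\delta\ge2$ there is also a system in $\mathbb R^{d+2}$, with these values of $d$ and $\delta$, which attains the order in (iii) from a nonempty open set of starting points.

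*Proof.* We may assume that no iterate lies in $S$. By Eq. (2.4) it suffices to estimate $D_k$. Part (i) follows from Eq. (2.9) and $\sigma_k\le D_k$.

Let $d\ge1$. For $k$ so large that $D_k<1$, put

$$\Phi_k=\int_{D_k}^1\tau^{1-p}\,d\tau.$$

Both (ii) and (iii) follow once we show that $\Phi_k\ge ck$ for large $k$. For $l<k$ we have $D_l^2\ge D_k^2+\sigma_l^2$, and therefore

$$\Phi_k-\Phi_l\ge\log(D_l/D_k),\qquad \Phi_k-\Phi_l\ge cD_k^{-p}\min(\sigma_l^2,D_k^2). \tag{5.2}$$

In particular, $D_{k+1}^p\le C\sigma_k^2$ implies $\Phi_{k+1}-\Phi_k\ge c$. If $e=0$, Eq. (2.9) gives this at every step, as required.

Let $e\ge1$. Fix a large $k_0$ and count the steps $k_0,\dots,k$. By Proposition (3.7), each full step $l$ gives $\Phi_{l+2}-\Phi_{l+1}\ge c$. There are thus at most $C\Phi_{k+2}$ full steps.

Next let $k_1,\dots,k_2$ be a maximal run of shallow steps in this range, with $k_1>k_0$. Step $k_1-1$ is full, so Proposition (3.7) gives

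$$D^p\le C\sigma_{k_1-1}^4,\qquad\text{where }D=D_{k_1+1}.$$

If $p=2$, then $D\le CD_{k_1-1}^2$, and we apply the first inequality of Eq. (5.2). If $p\ge4$, the second inequality gives $\Phi_{k_1+1}-\Phi_{k_1-1}\ge cD^{-2}$. In either case,

$$\Phi_{k_1+1}-\Phi_{k_1-1}\ge c\log(1/D).$$

Proposition (3.8) and Eq. (5.2) now yield

$$k_2-k_1+1\le C\big[\log(1/D)+\log(D/D_{k_2+1})\big]\le C(\Phi_{k_2+1}-\Phi_{k_1-1}).$$

The intervals $[k_1-1,k_2+1]$ belonging to different runs overlap at most in endpoints. A run beginning at $k_0$ has at most $C\Phi_k$ steps, by Proposition (3.8). Altogether $k-k_0\le C\Phi_{k+2}$, which proves (ii) and (iii).

For the converse, add the squares of $r_j-1$ new unknowns to the left side of the $j$th inequality in Eq. (1.2). Supply unused unknowns to bring the total to $n$. In Eq. (2.5) we then have $J_j=\{1,\dots,j\}$, and the type is $(r_1,\dots,r_d)$. An added unknown which starts at zero does not enter the linearizations, and so remains zero.

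If $\delta=1$, we start all the added unknowns at zero and use Eq. (4.3) for a chain of length $d$. If $\delta\ge2$, then $r_{e+1}\ge2$. We retain one added unknown in inequality $e+1$ as $w$, start the others at zero, and use Proposition (4.12).

Finally, the system of Proposition (4.13) has $e+\delta+2$ unknowns. Its type consists of $e$ ones, a three, and $\delta-1$ ones. This proves the last assertion. Q.E.D.

(5.3) **Corollary.** Consider solvable systems of $M$ convex quadratic inequalities in $n$ unknowns, and put $\delta_*=\min(M,n-1)$. If $\delta_*\le1$, every Newton sequence converges at least R-linearly. If $\delta_*\ge2$, every Newton sequence has error $O(k^{-1/(2^{\delta_*}-2)})$, and some such system and starting point attain this order.

*Proof.* Each stage of the reduction enlarges $J_j$, so $d\le M$. If $\delta\ge2$, then some $r_j\ge2$, and so $\delta\le d\le n-1$. This gives the upper bounds. For attainment, use the type $(2,1,\dots,1)$ of length $\delta_*$, repeating an inequality if necessary. Q.E.D.

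*Remark.* The theorem gives the worst order within each type; an individual system or starting point may do better. We have not determined for which types the worst order can occur on an open set, beyond those of Proposition (4.13).

## References

1. Bauschke, H. H., Borwein, J. M.: On projection algorithms for solving convex feasibility problems. *SIAM Rev.* **38**, 367–426 (1996)
2. Borwein, J. M., Li, G., Yao, L.: Analysis of the convergence rate for the cyclic projection algorithm applied to basic semialgebraic convex sets. *SIAM J. Optim.* **24**, 498–527 (2014)
3. Borwein, J. M., Wolkowicz, H.: Regularizing the abstract convex program. *J. Math. Anal. Appl.* **83**, 495–530 (1981)
4. Burke, J. V., Ferris, M. C.: A Gauss–Newton method for convex composite optimization. *Math. Program.* **71**, 179–194 (1995)
5. Daniel, J. W.: Newton's method for nonlinear inequalities. *Numer. Math.* **21**, 381–387 (1973)
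6. Drusvyatskiy, D., Li, G., Wolkowicz, H.: A note on alternating projections for ill-posed semidefinite feasibility problems. *Math. Program.* **162**, 537–548 (2017)
7. Griewank, A., Osborne, M. R.: Analysis of Newton's method at irregular singularities. *SIAM J. Numer. Anal.* **20**, 747–773 (1983)
8. Hoffman, A. J.: On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49**, 263–265 (1952)
9. Li, C., Ng, K. F.: Majorizing functions and convergence of the Gauss–Newton method for convex composite optimization. *SIAM J. Optim.* **18**, 613–642 (2007)
10. Pshenichnyi, B. N.: Newton's method for the solution of systems of equalities and inequalities. *Math. Notes* **8**, 827–830 (1970)
11. Reddien, G. W.: On Newton's method for singular problems. *SIAM J. Numer. Anal.* **15**, 993–996 (1978)
12. Robinson, S. M.: Extension of Newton's method to nonlinear functions with values in a cone. *Numer. Math.* **19**, 341–347 (1972)
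13. Robinson, S. M.: A subgradient algorithm for solving K-convex inequalities. In: *Optimization and Operations Research*, Lecture Notes in Economics and Mathematical Systems **117**, 237–245. Springer (1976)
14. Sturm, J. F.: Error bounds for linear matrix inequalities. *SIAM J. Optim.* **10**, 1228–1248 (2000)
15. Wang, T., Pang, J.-S.: Global error bounds for convex quadratic inequality systems. *Optimization* **31**, 1–12 (1994)
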